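# Feasible large-update interior point algorithms without a neighborhood for monotone linear complementarity problems: convergence, cycling and jamming

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Implemented primal-dual interior point algorithms often aim at $1-\theta$ times the average complementarity product and move a fixed fraction $\eta$ of the way to the boundary, with no neighborhood and no merit function. We study the feasible form of this algorithm for monotone horizontal linear complementarity problems, using the Newton directions obtained from the transformations $t^a$, $a>0$. For the square-root direction, any $\eta\in(0,1)$ and constant or slowly varying $\theta$ bounded away from 0 and 1, we prove linear convergence from every strictly feasible point. The rate is independent of the data, but its dependence on the dimension is not explicit. No other exponent has this property. For $a>1/2$, which includes the classic direction, the algorithm can cycle if $\eta$ is close to one. For $a<1/2$ it can converge to a non-optimal point of a linear program, with a convergent sequence of values of $\theta$, and with constant $\theta$ if $a<1/6$. We also show that, for every fixed $\eta\in(0,1)$, the primal-dual affine-scaling algorithm fails on a linear program with 11 variables.

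***Index Terms*—** horizontal linear complementarity problem, interior-point algorithm, large update, finite barrier, affine scaling, global convergence.

## I. INTRODUCTION

Given $M,N\in R^{n\times n}$ and $q\in R^n$, the horizontal linear complementarity problem (LCP) asks for $x,s\in R^n$ with

$$Mx+Ns=q,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$

We assume that the subspace $\mathcal L=\{(u,w):Mu+Nw=0\}$ is monotone, that is,

$$u^Tw\ge0\quad\text{for all }(u,w)\in\mathcal L. \tag{2}$$

A linear program (LP) together with its dual is the case $\mathcal L=L\times L^\perp$, where $L$ is a subspace of $R^n$.

Convergence proofs for interior-point methods (IPMs) usually confine the iterates to a neighborhood of the central path or force a merit function to decrease [1], [2], [3]. Implementations often do neither. They reduce the barrier parameter by a large factor and take a fixed fraction, such as 0.9995, of the step to the boundary [4]. For LP, Kojima, Megiddo and Mizuno [5] gave convergent step rules that use only the distance to the boundary, but these rules shorten the step further when that distance is small.

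The fixed-fraction rule is best understood for the primal affine-scaling method. It converges for fractions up to 2/3 [6] and can fail for the fraction 0.999 [7]. The primal-dual affine-scaling method is polynomial for LP with short steps [8] and can fail for semidefinite programs [9]. We know of no earlier proof or disproof of its convergence for LP with a fixed fraction.

Darvay [10] obtained a new direction by taking square roots in the centering equation. Zhang and Xu [11] analyzed its full-step, small-update version for (1). They observed that the scaled right-hand side stays finite at the boundary, and regarded this finite barrier as an obstacle to large updates. The finite-barrier large-update method of [12] uses a different direction and is controlled by a merit function.

We show that the square-root direction supports large updates with no safeguard, and that it is the only power direction that does. Let $\theta_k$ be the barrier update parameter in iteration $k$, and let $\eta\in(0,1)$ be the step fraction. All starting points are strictly feasible, and $x$ and $s$ take the same step size.

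1. For $a=1/2$ and constant or slowly varying $\theta_k$ bounded away from 0 and 1, the algorithm converges linearly on every monotone LCP. The rate does not depend on the data (Theorem 6). We do not prove a bound polynomial in $n$.
2. For $a>1/2$, constant $\theta$ and $\eta$ close to one, it can cycle. The classic direction cycles with $n=3$, $\theta=0.9$ and $\eta=0.9995$ (Theorem 7).
3. For $a<1/2$ and every $\eta$, it can converge to a non-optimal point of an LP for a suitable convergent sequence $\theta_k$ (Theorem 8). If $a<1/6$, this happens with constant $\theta$ (Theorem 11).
4. For every $\eta$, the primal-dual affine-scaling algorithm can converge to a non-optimal point of an LP (Theorem 12).

Section II introduces the directions and Section III the algorithm. Section IV contains the complexity analysis for the square root, and Section V treats the other directions. Section VI gives an example that can be checked by hand. Section VII concludes.

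Products, quotients and powers of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the 2-norm. We write $z=(x,s)$. The subvector of $v$ indexed by $J$ is $v_J$, and $v_{(1)}\le\dots\le v_{(n)}$ are the ordered components of $v$.

## II. PRELIMINARY

### A. The transformed Newton directions

The central path is defined by $Mx+Ns=q$ and $xs=\mu e$ with $x,s>0$. Following [10], replace the second equation by $(xs)^a=\mu^ae$, where $a>0$. Newton's method then gives

$$\Delta z\in\mathcal L,\qquad s\Delta x+x\Delta s=h:=\frac1a\left(\mu^a(xs)^{1-a}-xs\right). \tag{3}$$

By (2), this system has a unique solution whenever $x,s>0$. The classic direction is the case $a=1$, and the direction of [10], [11] is the case $a=1/2$.

### B. The scaled directions

Put

$$v=\sqrt{xs},\quad d_x=\frac{v\Delta x}{x},\quad d_s=\frac{v\Delta s}{s},\quad p=\frac{d_x+d_s}2,\quad t=\frac{d_x-d_s}2 .$$

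Unlike [11], we do not divide $v$ by $\sqrt\mu$. We have $p=h/(2v)$, which equals $\sqrt\mu\,e-v$ for $a=1/2$. Since $\Delta x\Delta s=p^2-t^2$, condition (2) gives $\|t\|\le\|p\|$. After a step of size $\alpha$,

$$(v^+)^2=(v+\alpha d_x)(v+\alpha d_s)=(v+\alpha p)^2-\alpha^2t^2. \tag{4}$$

## III. GENERIC LARGE-UPDATE IPM WITHOUT A NEIGHBORHOOD

> **Input:**
> an exponent $a>0$ and an accuracy $\varepsilon>0$;
> a step fraction $\eta\in(0,1)$;
> barrier update parameters $\theta_0,\theta_1,\ldots\in(0,1)$;
> a pair $(x^0,s^0)>0$ with $Mx^0+Ns^0=q$.
>
> **begin**
> $z:=z^0$; $k:=0$;
> **while** $x^Ts>\varepsilon$ **do**
> &emsp; $\mu:=(1-\theta_k)x^Ts/n$;
> &emsp; solve (3);
> &emsp; $\bar\alpha:=\sup\{\alpha\ge0:z+\alpha\Delta z\ge0\}$;
> &emsp; $\alpha:=\min\{1,\eta\bar\alpha\}$;
> &emsp; $z:=z+\alpha\Delta z$; $k:=k+1$;
> **end**

The primal-dual affine-scaling algorithm is the limiting case $a=1$, $\theta_k=1$. A *run* is the infinite sequence obtained by ignoring the stopping test. A run *jams* if it converges to a point with $x^Ts>0$.

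The step rule gives $z^+\ge(1-\eta)z$. Hence both factors $v+\alpha d_x$ and $v+\alpha d_s$ are at least $(1-\eta)v$. In each component the larger one is at least $v+\alpha p$, so

$$v^+\ge(1-\eta)v,\qquad (v^+)^2\ge(1-\eta)\,v\,(v+\alpha p). \tag{5}$$

## IV. COMPLEXITY ANALYSIS

In this section $a=1/2$.

### A. Duality gap and step size

**Lemma 1:** In every iteration,

$$\|v^+\|\le\Big(1-\frac{\alpha\theta_k}2\Big)\|v\|,\qquad \|d_x\|,\|d_s\|\le4\|v\|,\qquad \alpha\ge\frac{\eta\,v_{(1)}}{4\|v\|}.$$

*Proof:* By (4), $v^+\le(1-\alpha)v+\alpha\sqrt\mu\,e$. Since $\|\sqrt\mu\,e\|=\sqrt{1-\theta_k}\,\|v\|$, the first bound follows. The second follows from $\|t\|\le\|p\|\le2\|v\|$. It gives $\bar\alpha\ge v_{(1)}/(4\|v\|)$, and hence the third. ∎

So we must show that small components of $v$ recover. They need not increase in any single step. We therefore magnify them and study the resulting limit.

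### B. Limit sequences

Let $\mathcal L$ be any subspace satisfying (2), and let $I\subseteq\{1,\dots,n\}$ be nonempty. A *limit sequence* is a sequence $z^{k+1}=z^k+\alpha_k\Delta z^k$, with $\Delta z^k\in\mathcal L$, that has the following properties.

- (L1) On $I$ we have $z^k>0$, $z^{k+1}\ge(1-\eta)z^k$ and $p^k=e$.
- (L2) For $i\notin I$, the sum $\Delta x_i^k+\Delta s_i^k$ does not depend on $k$.
- (L3) For some constant $c>0$, $\alpha_k\ge c\min_{i\in I}v_i^k$.

There is no sign condition outside $I$. Relations (4) and (5) hold on $I$. By (2),

$$4\|t_I\|^2+\sum_{i\notin I}(\Delta x_i-\Delta s_i)^2\le4|I|+\sum_{i\notin I}(\Delta x_i+\Delta s_i)^2 .$$

Thus $d_x,d_s$ are bounded on $I$, and $\Delta z$ is bounded outside $I$. By (4), $v_i^{k+1}-v_i^k=O(\alpha_k)$ for $i\in I$.

**Lemma 2:** There is $\epsilon_0>0$, depending only on $n$ and $\eta$, with the following property. Consider one step of a limit sequence. Let $\emptyset\ne J\subseteq I$, $V=\|v_J\|$ and $0\le\beta<1/\alpha$, and suppose that

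$$\|t_J\|^2\le(1+\epsilon_0)\|e_J+\beta v_J\|^2. \tag{6}$$

Then $(V^+)^2\ge(1-\alpha\beta)V^2$. If $\beta=0$, then moreover $(V^+)^2\ge V^2+V\min\{\alpha,V\}$.

*Proof:* Put $u=\alpha\beta$, $K=2/(1-\eta)$ and $\epsilon_0=(1-\eta)^2/(2nK)$.

If $\alpha\ge KV$, then (5) gives $(V^+)^2\ge2V^2$, which implies both claims. If $1-u\le(1-\eta)^2$, then $\beta\neq0$ and the claim follows from $V^+\ge(1-\eta)V$.

In the remaining case,

$$\epsilon_0\|uv_J+\alpha e_J\|^2\le\epsilon_0(2uV^2+2nK\alpha V)\le(1-u)(uV^2+\alpha V).$$

Using (4), (6) and $e_J^Tv_J\ge V$, we obtain

$$\begin{aligned}(V^+)^2&\ge\|v_J+\alpha e_J\|^2-(1+\epsilon_0)\|uv_J+\alpha e_J\|^2\\&\ge(1-u^2)V^2+2\alpha(1-u)V-(1-u)(uV^2+\alpha V)\\&=(1-u)(V^2+\alpha V).\end{aligned}$$

This proves the lemma. ∎

We verify (6) with three tools.

*Comparison.* Let $y=(y_x,y_s)\in\mathcal L$. Its scaled entries on $J$ are $\hat y_x=vy_x/x$ and $\hat y_s=vy_s/s$. For $i\notin J$ fix numbers $\bar x_i,\bar s_i>0$, and put

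$$(Hy)_i=\frac{\bar s_iy_{x,i}+\bar x_iy_{s,i}}{2\sqrt{\bar x_i\bar s_i}},\qquad\text{so that}\qquad y_{x,i}y_{s,i}\le(Hy)_i^2 .$$

Applying (2) to $\Delta z-y$ gives

$$\Big\|t_J-\frac{\hat y_x-\hat y_s}2\Big\|\le\Big\|e_J-\frac{\hat y_x+\hat y_s}2\Big\|+\|H(\Delta z-y)\|. \tag{7}$$

*Lifting.* The projection of $\mathcal L$ onto any subset of the $2n$ variables is a subspace, hence closed, and the projection map has a linear right inverse on it. So a limit of projected vectors extends to a vector of $\mathcal L$ whose norm is larger by at most a constant factor. Such liftings are familiar from layered least-squares methods [13].

*Splitting.* For $i\in J$, give the variables $x_i$ and $s_i$ the weights $v_i/x_i$ and $v_i/s_i$. These weights have product one. Any infinite set of iterations contains a subsequence along which every weight converges in $[0,\infty]$. Let $U$ be the set of variables whose weights tend to 0, and $U'$ the set of their partners. Let $A$ be the set of variables of $J$ outside $U$. Along the subsequence, with $V=\|v_J\|$,

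$$z=O(V)\ \text{on }A,\qquad z=o(V)\ \text{on }U'\subseteq A, \tag{8}$$

and the weights are bounded on $A\setminus U'$.

**Lemma 3:** Every limit sequence satisfies $\sum_k\alpha_k=\infty$.

*Proof:* Suppose not, and let $r_k=\sum_{j\ge k}\alpha_j$. Each $v_i^k$ with $i\in I$ converges, with error $O(r_k)$. Let $J\subseteq I$ be the set of indices with limit zero. It is nonempty by (L3), and

$$V_k:=\|v_J^k\|=O(r_k).$$

For $i\in I\setminus J$, the ratios $\Delta x_i/x_i$ and $\Delta s_i/s_i$ are bounded. Hence $x_i^k,s_i^k$ have positive limits $\bar x_i,\bar s_i$. For $i\notin I$ put $\bar x_i=\bar s_i=1$. Outside $J$, then, $\Delta z^k$ is bounded, $z^k$ has a limit $z^\infty$, and $H\Delta z^k$ has a limit $\bar h$.

We claim that for all large $k$,

$$V_{k+1}^2/r_{k+1}\ge V_k^2/r_k. \tag{9}$$

Since $0<V_k=O(r_k)$, this is a contradiction.

Suppose that (9) fails infinitely often. Split the variables of $J$ along a subsequence of these iterations, and let $k$ belong to the subsequence. Consider $(z^j-z^k)/r_k\in\mathcal L$, and let $j\to\infty$ in the subsequence. By (8), the entries on $A$ tend to $-z^k/r_k$. The entries outside $J$ tend to $(z^\infty-z^k)/r_k$. These limits are bounded uniformly in $k$, so they extend to a bounded sequence $c^k\in\mathcal L$. Moreover $Hc^k\to\bar h$, because $Hc^k$ is a weighted average of the vectors $H\Delta z^j$ with $j\ge k$.

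By (8), $c^k=o(1)$ on $U'$. Extend these entries to a vector $g^k\in\mathcal L$ with $g^k=o(1)$, and put $y=c^k-g^k$. The scaled entries of $y$ are:

- zero on $U'$;
- $o(1)$ on $U$;
- $-v_i^k/r_k+o(1)$ for both variables of every other index $i\in J$.

Also $H(\Delta z^k-y)\to0$. Thus (7) gives

$$\|t_J^k\|\le\|e_J+v_J^k/r_k\|+o(1).$$

For large $k$, Lemma 2 applies with $\beta=1/r_k$. Since $1-\alpha_k/r_k=r_{k+1}/r_k$, it yields (9), contrary to the choice of the subsequence. ∎

**Lemma 4:** Every limit sequence satisfies $\|v_I^k\|\to\infty$.

*Proof:* Take $J=I$, $V_k=\|v_I^k\|$ and $\bar x_i=\bar s_i=1$. Then $H\Delta z^k$ is a constant vector $\bar h$. Fix $K>0$. We claim that (6) holds with $\beta=0$ for all large $k$ with $V_k\le K$.

Otherwise, split the variables along a subsequence of exceptions. Consider

$$\frac{z^k-z^0}{\alpha_0+\dots+\alpha_{k-1}}\in\mathcal L .$$

Its entries on $A$ tend to zero by (8) and Lemma 3. Its entries outside $I$ are bounded, and $H$ maps it to $\bar h$. Passing to a limit and lifting, we find a fixed $y\in\mathcal L$ with $y=0$ on $A$ and $Hy=\bar h$. All its scaled entries tend to zero. So (7) gives $\|t_I^k\|\le\|e_I\|+o(1)$, a contradiction.

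By Lemma 2, from some iteration on,

$$V_k\le K\quad\Longrightarrow\quad V_{k+1}^2\ge V_k^2+V_k\min\{\alpha_k,V_k\}.$$

By Lemma 3, $V_k$ must later exceed $K$. After that it never falls below $(1-\eta)K$, by (5) and the same implication. Since $K$ is arbitrary, the lemma follows. ∎

### C. Recovery of the small components

Fix $n$, $\eta$ and $\bar\theta\in(0,1/2]$. Call a run *$\delta$-regular* if $\bar\theta\le\theta_k\le1-\bar\theta$ and $|\theta_{k+1}-\theta_k|\le\delta$ for all $k$.

**Lemma 5:** For $m=0,\dots,n-1$ there are positive constants $\Lambda_m,K_m,\delta_m$, depending only on $n,\eta,\bar\theta$, with the following property. In any $\delta_m$-regular run on any monotone LCP, if $v^k_{(m+1)}\ge\Lambda_mv^k_{(1)}$, then $v^{k+j}_{(1)}\ge2v^k_{(1)}$ for some $1\le j\le K_m$.

*Proof:* For $m=0$ the statement is vacuous with $\Lambda_0=2$. Assume that it holds for $m-1$ and fails for $m$.

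Permutations of the indices take runs to runs of monotone problems. So do the maps $(x,s)\mapsto(cx/d,\,cds)$, for a scalar $c>0$ and a vector $d>0$. Hence for every positive integer $\nu$ there is a $(1/\nu)$-regular run with

$$x^0=s^0=v^0,\qquad 1=v_1^0\le\dots\le v_n^0,\qquad v^0_{m+1}\ge\nu,$$

and

$$v^k_{(1)}<2\qquad(0\le k\le\nu). \tag{10}$$

Let $I=\{1,\dots,m\}$. By the induction hypothesis, $v_m^0<\Lambda_{m-1}$ for large $\nu$.

Let $\mu_k$ be the barrier parameter in iteration $k$, and put $\tau=\sqrt{\mu_0}$. Then $\tau\ge\sqrt{\bar\theta/n}\,\|v^0\|\to\infty$. Divide all directions by $\tau$ and multiply all step sizes by $\tau$, keeping the same notation. By Lemma 1, $d_x^k$ and $d_s^k$ are now uniformly bounded, and $\alpha_k\ge cv^k_{(1)}$ for a fixed $c>0$.

We show by induction on $k$ that $z^k-z^0$ stays bounded as $\nu\to\infty$. Suppose this holds for some $k$. On $I$, the entries of $z^k$ are bounded and at least $(1-\eta)^k$. Outside $I$ we have $x_i^k/s_i^k\to1$. Therefore $\Delta z^k$ is bounded. Also $v^k-v^0=O(1)$ and $\sqrt{\mu_k}/\tau\to1$, so

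$$p^k=e-v^0/\tau+o(1). \tag{11}$$

In particular $p_I^k\to e_I$. If $\alpha_k$ were unbounded, (5) would force all components of $v^{k+1}$ to infinity along a subsequence, contrary to (10). Thus $\alpha_k$ is bounded, and so is $z^{k+1}-z^0$.

Choose a diagonal subsequence in $\nu$ along which $v^0/\tau$, $v_I^0$ and all $\alpha_k$, $\Delta z^k$ converge. Outside $I$, replace $z^k$ by $z^k-z^0$. The span of the limiting directions satisfies (2), because each finite linear combination does. The limit satisfies (L1) and (L3), and (11) gives (L2). It is therefore a limit sequence.

By Lemma 4, there is $k_0$ such that in the limit $\max_{i\in I}v_i^k>2\Lambda_{m-1}$ for all $k\ge k_0$. Choose $j$ with $2^j(1-\eta)^{k_0}\ge2$. For large $\nu$ in the subsequence,

$$v^k_{(m)}\ge2\Lambda_{m-1}>\Lambda_{m-1}v^k_{(1)}\qquad(k_0\le k\le k_0+jK_{m-1}).$$

Starting from $v^{k_0}_{(1)}\ge(1-\eta)^{k_0}$, apply the induction hypothesis $j$ times. This gives $v^k_{(1)}\ge2$ for some $k\le k_0+jK_{m-1}$, which contradicts (10). ∎

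### D. Complexity bound

**Theorem 6:** For all $n$, $\eta\in(0,1)$ and $\bar\theta\in(0,1/2]$ there are $C,\delta>0$ with the following property. Let $a=1/2$, $\bar\theta\le\theta_k\le1-\bar\theta$ and $|\theta_{k+1}-\theta_k|\le\delta$. Then for every monotone LCP of size $n$, every strictly feasible starting point and $0<\varepsilon<(x^0)^Ts^0$, the algorithm stops after at most

$$C\left(1+\log\frac{(x^0)^Ts^0}{\varepsilon}+\log\frac{(x^0)^Ts^0}{\min_ix_i^0s_i^0}\right)$$

iterations.

*Proof:* Take the constants $\Lambda,K,\delta$ of Lemma 5 for $m=n-1$. Put $\psi=v_{(1)}/\|v\|\le1$, and recall that $\|v\|^2=x^Ts$ never increases. Divide the run into consecutive blocks of two kinds.

If $v_{(n)}<\Lambda v_{(1)}$, the block is a single iteration. By Lemma 1 it multiplies $\|v\|$ by at most $1-\eta\bar\theta/(8\Lambda\sqrt n)$. By (5) it multiplies $\psi$ by at least $1-\eta$.

Otherwise, Lemma 5 gives a block of at most $K$ iterations over which $\psi$ at least doubles.

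Let $G$ be the number of blocks of the first kind before termination. Then $G\le1+C'\log((x^0)^Ts^0/\varepsilon)$, where $C'$ depends only on $n,\eta,\bar\theta$. Since $\psi\le1$, the number of completed blocks of the second kind is at most

$$\log_2\frac1{\psi_0}+G\log_2\frac1{1-\eta}.$$

The bound follows. ∎

By (2), $x^Ts^0+s^Tx^0\le x^Ts+(x^0)^Ts^0$. So the run is bounded, and all its accumulation points solve (1).

## V. THE OTHER DIRECTIONS

### A. Cycling for $a>1/2$

**Theorem 7:** Let $a>1/2$ and $\theta_k=\theta\in(0,1)$. There is an LCP $s=M_0x+q_0$, with $M_0+M_0^T$ positive definite, on which the algorithm has a cycle of period three for all $\eta$ sufficiently close to one. For $a=1$ and $\theta=0.9$, one can take $n=3$ and $\eta=0.9995$.

*Proof:* Put

$$g(w)=\Big(1-\frac1{2a}\Big)w+\frac{w^{1-a}}{2a}.$$

We seek positive $x,s\in R^3$ such that, with $w=xs$ and indices modulo 3,

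$$s_jx_{j+1}+x_js_{j+1}=2g(w_j),\qquad \sum_j(w_j-w_j^{1-a})>0. \tag{12}$$

Let $P$ be the cyclic shift, $(Px)_j=x_{j+1}$, and put $\Delta x=Px-x$, $\Delta s=Ps-s$. By (12), the second equation in (3) holds with $\mu=1$, and

$$\Delta x^T\Delta s=\frac1a\sum_j(w_j-w_j^{1-a})>0 .$$

The vectors $\Delta x$ and $(P-P^T)\Delta x$ form an orthogonal basis of $e^\perp$. Hence $\Delta s=M_0\Delta x$ for a matrix $M_0=c_0I+c_1(P-P^T)$ with $c_0>0$. The vector $q_0=s-M_0x$ satisfies $Pq_0=q_0$, so the LCP is invariant under $P$. Full steps with $\mu=1$ therefore shift the iterate cyclically. The algorithm takes full steps if $Px\ge(1-\eta)x$ and $Ps\ge(1-\eta)s$.

It suffices to find a continuous family of solutions of (12) with $e^Tw\to\infty$. Indeed, append $l$ pairs with equations $s_i=x_i$ and starting values one. They do not move when $\mu=1$. The algorithm chooses $\mu=1$ if $e^Tw=(3+l)/(1-\theta)-l$, and the family attains this value for large $l$.

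Let $a\ne1$ and $w_1\to0$. Define $w_2$ and $w_3$ by

$$w_2=\frac{g(w_1)^2}{w_1}\sim\frac{w_1^{1-2a}}{4a^2}\to\infty,\qquad g(w_3)=g(w_1)\frac{g(w_2)}{w_2}.$$

Near zero, $g$ is strictly monotone and asymptotic to $w^{1-a}/(2a)$. Also $g(w_2)/w_2\to1-1/(2a)>0$. So there is a continuous solution $w_3$ for which $w_3/w_1$ has a positive finite limit. Take

$$x_1=s_1=\sqrt{w_1},\quad x_2=s_2=\sqrt{w_2},\quad x_3s_3=w_3,\quad x_3+s_3=\frac{2g(w_2)}{\sqrt{w_2}} .$$

The last two equations have positive solutions, since the sum tends to infinity and the product to zero. The equations in (12) hold by construction. The inequality holds because $w_2$ dominates all other terms.

For $a=1$, take

$$x=(1,\ X,\ X+Y),\qquad s=\big((Y-2)X+(Y-1)^2,\ \ X^2-3X-Y+1,\ \ Y^2-X\big). \tag{13}$$

Expansion shows that, for each $j$,

$$s_jx_{j+1}+x_js_{j+1}-x_js_j=\mu:=(Y-1)X^2+(Y^2-3Y)X-Y(Y-1).$$

For $X=Y^2/2$ and $Y\to\infty$, all entries are positive and $x^Ts/\mu\to\infty$. Dividing $s$ by $\mu$ gives the required family.

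Finally, let $X=1900$. The ratio $x^Ts/\mu$ exceeds 30.1 at $Y=62$ and is below 29.7 at $Y=63$. It equals 30 in between, which corresponds to $\theta=0.9$. On this interval, the only decreasing entries are multiplied by $x_1/x_3\ge1/1963$ and $s_3/s_2>1/1900$. Both ratios exceed $1-0.9995$. ∎

### B. Jamming for $a<1/2$

Start with an LP in $m$ variables, with directions in $L\times L^\perp$. Add one inequality with normal $b$, slack $x_0$ and multiplier $s_0$. In the rest of this section, $z=(x,s)$ denotes the original $2m$ variables. The feasible directions are

$$\Delta x\in L,\qquad \Delta x_0=b^T\Delta x,\qquad \Delta s+b\Delta s_0\in L^\perp .$$

The primal and dual subspaces are again orthogonal complements. Every positive starting point is feasible for suitable right-hand side and cost vectors, so we only have to construct the iterates.

The first $m$ Newton equations give

$$\Delta z=F+\Delta s_0E .$$

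Here $F\in L\times L^\perp$ solves $sF_x+xF_s=h$. The vector $E$ solves $sE_x+xE_s=0$ with $E_x\in L$ and $E_s+b\in L^\perp$. Both depend smoothly on $z>0$. Put

$$f=b^TF_x,\qquad \kappa=b^TE_x=-E_x^TE_s,\qquad \chi=\frac1a\left(\frac{\mu^a}{(x_0s_0)^a}-1\right).$$

Then $\kappa>0$ unless $b\in L^\perp$. From $\Delta x_0=f+\kappa\Delta s_0$ and the last Newton equation,

$$\frac{\Delta x_0}{x_0}=\frac{f+\kappa s_0\chi}{x_0+\kappa s_0},\qquad \frac{\Delta s_0}{s_0}=\frac{-f+x_0\chi}{x_0+\kappa s_0}. \tag{14}$$

Suppose that $f$ dominates both numerators and that this pair determines the step size. Then one of $x_0,s_0$ is multiplied by $1-\eta$ and the other by about $1+\eta$. If $f$ keeps changing sign, both tend to zero.

**Theorem 8:** Let $0<a<1/2$ and $\eta,\theta\in(0,1)$. There is an LP with three variables on which a run jams for a convergent sequence $\theta_k$. The sequence can be confined to any prescribed neighborhood of $\theta$.

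*Proof:* Take $L=R^2$, $x^*=(1,2)$, $s^*=e$ and $\mu^*=1-\theta$. The vectors $(x^*)^{1-a}$ and $x^*$ are independent. We can therefore choose $b$ with $f=0$ and $\partial f/\partial\mu\ne0$ at $(z^*,\mu^*)$. For $z$ near $z^*$ and small $\phi$, the equation $f=\phi$ has a smooth solution $\mu(z,\phi)$ near $\mu^*$.

Fix $0<\gamma<1/2-a$ and write $w=x_0s_0$. Start at $z^*$ with $x_0=s_0$ small. In each iteration choose $\theta_k$ so that $f=w^\gamma$ if $s_0\ge x_0$, and $f=-w^\gamma$ otherwise.

Suppose that $z$ is near $z^*$ and that $1/K\le x_0/s_0\le K$, where $K=3/(1-\eta)$. The terms containing $\chi$ in the numerators of (14) are $O(w^{1/2-a})=o(|f|)$. Hence $\Delta z$ is bounded, while the two ratios in (14) have order $w^{\gamma-1/2}$.

For small $w$, it follows that $\alpha=O(w^{1/2-\gamma})$. The larger of $x_0,s_0$ is multiplied by $1-\eta$, and the other by $1+\eta+o(1)$. Thus $x_0/s_0$ remains in $[1/K,K]$, and $w^+\le(1-\eta^2/2)w$.

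The step sizes are bounded by a geometric series whose sum tends to zero with the initial value of $w$. By induction, $z^k$ stays as close to $z^*$ as we wish, and it converges. Consequently $\theta_k$ stays close to $\theta$ and converges. ∎

### C. Jamming with a constant update parameter

If $\theta$ is constant, the step sizes themselves must produce the sign changes of $f$. We use the following form of the classical Lyapunov–Perron argument.

**Lemma 9:** Let $\Phi(\omega,\sigma)$ be a $C^1$ map between finite-dimensional spaces with $\Phi(\omega^*,0)=\omega^*$, and let $0<\gamma<1$. If $\|\sigma_j\|\le\delta\gamma^j$ and $\delta$ is small, then $\omega_{j+1}=\Phi(\omega_j,\sigma_j)$ has a solution with $\sup_{j\ge0}\|\omega_j-\omega^*\|=O(\delta)$.

*Proof:* Assume $\omega^*=0$ and put $D=\partial_\omega\Phi(0,0)$. Increase $\gamma<1$ so that $D$ has no eigenvalue of modulus $\gamma$. Let $P_-$ and $P_+$ be the spectral projections for the moduli below and above $\gamma$. On sequences with norm $\sup_j\gamma^{-j}\|\omega_j\|$, the operator

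$$(\mathcal Tg)_j=\sum_{i<j}D^{j-1-i}P_-g_i-\sum_{i\ge j}D^{j-1-i}P_+g_i$$

is bounded and satisfies $(\mathcal Tg)_{j+1}=D(\mathcal Tg)_j+g_j$.

Now take $g_j=\Phi(\omega_j,\sigma_j)-D\omega_j$. This sequence has norm $O(\delta)$ at $\omega=0$, and its Lipschitz constant in $\omega$ tends to zero near the origin. So $\omega\mapsto\mathcal Tg$ is a contraction of a ball of radius $O(\delta)$. Its fixed point is the required solution. ∎

Let $F(z)$ denote the field $F$ evaluated with $\mu=(1-\theta)x^Ts/(m+1)$. Fix $z^*>0$. As in the theory of Runge–Kutta methods [14], form the elementary differentials at $z^*$:

$$F_1=F,\qquad F_{j+1}=F'F_j,\qquad G=F''(F_1,F_1).$$

For $u=(r,R,S,T)$ put

$$Z(u)=z^*-rF_1+RF_2-SF_3-\tfrac12TG .$$

Give $r,R,S,T$ the degrees $1,2,3,3$. If they have orders $\rho,\rho^2,\rho^3,\rho^3$, then Taylor's formula gives

$$\begin{aligned}F(Z(u))={}&F_1-rF_2+RF_3+\tfrac12r^2G\\&-SF_4-\tfrac12TF'G-rRF''(F_1,F_2)-\tfrac16r^3F'''(F_1,F_1,F_1)+O(\rho^4).\end{aligned} \tag{15}$$

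Define an update of $u$ by

$$u^+=u-\alpha(1,r,R,r^2). \tag{16}$$

Then $Z(u^+)-Z(u)$ equals $\alpha$ times the first line on the right of (15).

**Lemma 10:** Let $\ell=3$ and $(Q_1,Q_2)=(R,r^2)$, or let $\ell=4$ and $(Q_1,Q_2)=(S+T+r^3,\,rR)$. Let $\theta$ be constant, and assume that $2\ell a<1$ or $\theta=1$. Suppose that for all real $c_1,c_2$ there is $b$ with

$$b^TF_x(Z(u))=c_1Q_1(u)+c_2Q_2(u)+O(\rho^\ell). \tag{17}$$

Then for every $\eta\in(0,1)$ there is $b$ for which a run jams.

*Proof:* *Step 1: a self-similar pattern of steps.* Put $\lambda=(1-\eta^2)^{1/\ell}$, and let

$$\beta_0=\epsilon>0,\qquad\beta_1=1-\lambda,\qquad\beta_{k+2}=\lambda\beta_k .$$

Let $u_k\to0$ satisfy (16) with these step sizes. Thus $r_k,R_k,S_k,T_k$ are the sums over $j\ge k$ of $\beta_j$, $\beta_jr_j$, $\beta_jR_j$ and $\beta_jr_j^2$. The vector $u_2$ is $u_0$ dilated by $\lambda$ according to the degrees.

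Put $\bar R=1/(1+\lambda)$ and $\bar T=1/(1+\lambda+\lambda^2)$. As $\epsilon\to0$,

$$u_1\to(1,\bar R,\bar R\bar T,\bar T),\qquad (u_0-u_1)/\epsilon\to(1,1,\bar R,1).$$

The derivative of $\log(Q_1/Q_2)$ at the first vector, in the direction of the second, is

$$\lambda-1\quad(\ell=3),\qquad\qquad -\frac{(1-\lambda^2)^2}{3+3\lambda+2\lambda^2+\lambda^3}\quad(\ell=4).$$

It is nonzero in both cases. Fix $\epsilon$ so small that $Q_1/Q_2$ takes different values at $u_0$ and $u_1$. We can then choose $Q=c_1Q_1+c_2Q_2$ with

$$Q(u_0)=2\eta/\beta_0,\qquad Q(u_1)=-2\eta/\beta_1 .$$

Take $b$ from (17). Since $Q\ne0$, we have $b\notin L^\perp$, and so $\kappa^*=\kappa(z^*)>0$.

*Step 2: rescaling.* Carry $u$ along with the algorithm as an auxiliary variable, updated by (16). For a scale $\rho>0$, write

$$u=(\rho\hat r,\rho^2\hat R,\rho^3\hat S,\rho^3\hat T),\quad x_0=\rho^\ell\xi,\quad s_0=\rho^\ell\zeta,\quad z=Z(u)+\rho^\ell\hat z .$$

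Put $\omega=(\hat u,\xi,\zeta,\hat z)$ and $\sigma=(\rho,\rho^{1-2\ell a})$. If $\theta=1$, put $\sigma=\rho$ instead. Restrict $\omega$ to a compact set on which $\xi,\zeta>0$ and $Q(\hat u)\ne0$.

The pair $x_0,s_0$ contributes a smooth term of order $\rho^{2\ell}$ to $\mu$. By (17), $\rho^{1-\ell}f$ extends smoothly to $\rho=0$, with value $Q(\hat u)$. The function $\rho\chi$ is smooth in $(\omega,\sigma)$ and vanishes at $\sigma=0$. By (14), $\rho\Delta x_0/x_0$ and $\rho\Delta s_0/s_0$ are therefore smooth in $(\omega,\sigma)$. Their values at $\sigma=0$ are

$$\frac{Q(\hat u)}{\xi+\kappa^*\zeta}\qquad\text{and}\qquad-\frac{Q(\hat u)}{\xi+\kappa^*\zeta}.$$

Since $\Delta z$ is bounded, for small $\rho$ the step size is determined by the decreasing one of $x_0,s_0$. Thus $\alpha/\rho$ is smooth, with value $\eta(\xi+\kappa^*\zeta)/|Q(\hat u)|$ at $\sigma=0$. Finally,

$$\rho^\ell(\hat z^+-\hat z)=\alpha\big(F-F_1+rF_2-RF_3-\tfrac12r^2G\big)+(s_0^+-s_0)E .$$

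By (15), the two terms on the right are $O(\rho^4)$ and $O(\rho^\ell)$. The variable $\hat z$ enters only at orders higher than $\rho^\ell$. Hence $\hat z^+-\hat z$ is smooth, and at $\sigma=0$ it is independent of $\hat z$.

*Step 3: a fixed point.* At $\sigma=0$, start from $(\hat u,\xi,\kappa^*\zeta)=(u_0,1,1)$. The first rescaled step size is $\beta_0$, and it leads to $(u_1,1+\eta,1-\eta)$. The second is $\beta_1$, and it leads to $(u_2,\lambda^\ell,\lambda^\ell)$.

Let $\Phi$ consist of two iterations followed by the change of scale from $\rho$ to $\lambda\rho$. At $\sigma=0$ it fixes our starting values of $\hat u,\xi,\zeta$. It acts on $\hat z$ by $\hat z\mapsto\lambda^{-\ell}(\hat z+\text{const})$, which also has a fixed point.

Apply Lemma 9 with the scales $\rho_j=\lambda^j\rho_0$, for small $\rho_0$. We obtain an exact run with $z^k\to z^*>0$ and $x_0^k,s_0^k\to0$. ∎

**Theorem 11:** Let $0<a<1/6$. For all $\eta,\theta\in(0,1)$ there is an LP on which a run with $\theta_k=\theta$ jams.

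*Proof:* By (15) and Lemma 10 with $\ell=3$, it suffices to make the $x$-parts of $F_1,F_2,F_3,G$ linearly independent.

Take $L=R^m$ and $s^*=e$. Then $aF_x=\mu^ax^{1-a}-x$ and $F_s=0$. The constant factor $a$ does not affect independence, so we drop it. Restrict the field to the invariant set $x_5=\dots=x_m=\bar x$. As $m\to\infty$, it converges with all derivatives to the field with components

$$y_0\bar x^ax_i^{1-a}-x_i\quad(i\le4),\qquad g\bar x,$$

where $y_0=(1-\theta)^a$ and $g=y_0-1$. Independence is an open condition, so it is enough to treat this field.

Put $\bar x=1$ and $y=y_0x_i^{-a}$. The $i$th component of $F_j$ is $x_iP_j(y)$, where

$$P_0=1,\qquad P_{j+1}=\big((1-a)y-1\big)P_j+ag^jy .$$

The $i$th component of $G$ is $-a(1-a)x_i\,y(y-y_0)^2$. Put $g_1=(1-a)y_0-1$. By induction,

$$P_j(0)=(-1)^j,\qquad P_j(y_0)=g^j,\qquad P_j(y_0)-ay_0P_j'(y_0)=g_1^j .$$

These three functionals vanish on $y(y-y_0)^2$. On $P_1,P_2,P_3$ they give a nonsingular Vandermonde matrix, since $-1<g_1<g<0$. The four polynomials are therefore independent. Suitable values $x_1,\dots,x_4>0$ make the four vectors independent. ∎

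### D. The affine-scaling direction

**Theorem 12:** For every $\eta\in(0,1)$ there are an LP with 11 variables and a strictly feasible primal-dual starting point from which the primal-dual affine-scaling algorithm with step fraction $\eta$ jams.

*Proof:* Put $B(z,z')=xs'+x's$. The field $F$ satisfies $B(z,F)=-\frac12B(z,z)$. Define a commutative bilinear product on $L\times L^\perp$ by

$$B(z^*,U\star W)=-B(U,W).$$

Differentiating the equation for $F$ along $L\times L^\perp$ gives

$$\begin{aligned}F'U&=U\star F_1-U,\\ F''(U,W)&=U\star F'W+W\star F'U+U\star W,\\ F'''(U,U,U)&=3\,U\star F''(U,U).\end{aligned}$$

Let $K_1=F_1$ and $K_{j+1}=F_1\star K_j$. The vectors $F_1,F_2,F_3$ and $G=2K_3-K_2$ lie in the span of $K_1,K_2,K_3$. Modulo this span,

$$F_4\equiv K_4,\quad F'G\equiv2K_4,\quad F'''(F_1,F_1,F_1)\equiv6K_4,\quad F''(F_1,F_2)\equiv K_4+K_2\star K_2 .$$

So (15) becomes

$$F(Z(u))\equiv-(S+T+r^3)K_4-rR\,(K_4+K_2\star K_2)+O(\rho^4).$$

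By Lemma 10 with $\ell=4$, it suffices to make the $x$-parts of $K_1,\dots,K_4$ and $K_2\star K_2$ independent.

Consider a block of two variables with $L$ spanned by $(1,-1)$, at the point

$$x^*=(1+y,\,1-y),\qquad s^*=(c+1,\,c-1),\qquad |y|<1<c .$$

Write $[\xi,\zeta]$ for the direction $\Delta x=\xi(1,-1)$, $\Delta s=\zeta(1,1)$. Substitution gives

$$F_1=-\frac{[1-y^2,\ c^2-1]}{c-y},\qquad [\xi,\zeta]\star[\xi',\zeta']=\frac{\xi\zeta'+\xi'\zeta}{c-y}\,[-1,1].$$

Put $X=(c^2-1)/(c-y)^2$ and $Y=-(1-y^2)/(c-y)^2$. Up to a common nonzero factor, the $x$-parts of the five vectors are

$$1,\qquad 2X,\qquad 2X(X+Y),\qquad 2X(X+Y)^2,\qquad 8X^2Y .$$

These polynomials are linearly independent. Since $X-Y=(c+y)/(c-y)$, the map $(y,c)\mapsto(X,Y)$ has a nonsingular Jacobian at $y=0$. Its image therefore contains an open set.

Hence five suitably chosen blocks give a nonsingular $5\times5$ matrix. Their direct sum has $m=10$, and the added inequality supplies the eleventh variable. ∎

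**Corollary 13:** Let $a>0$. The following statement holds if and only if $a=1/2$: the gap $(x^k)^Ts^k$ tends to zero for every monotone LCP, every strictly feasible starting point, every $\eta\in(0,1)$, and every sequence $\theta_k\in(0,1)$ with a limit in $(0,1)$.

*Proof:* For $a=1/2$, apply Theorem 6 from a sufficiently late iteration. Theorems 7 and 8 exclude all other exponents. ∎

## VI. A SIMPLE NUMERICAL EXAMPLE

The choice $X=20$, $Y=5$ in (13) gives the data

$$M=\begin{pmatrix}1581&7589&-7589\\-7589&1581&7589\\7589&-7589&1581\end{pmatrix},\qquad N=-962\,I,\qquad q=-109476\,e .$$

The unique solution has $x=0$. Use the classic direction with $\theta=527/2307$ and $\eta=0.99$, starting from the feasible point

$$x^0=(1,20,25)^T,\qquad s^0=(76,336,5)^T .$$

Then $\mu=1780$, and

$$\Delta x=(19,5,-24)^T,\qquad \Delta s=(260,-331,71)^T .$$

Here $\bar\alpha=336/331$ and $\eta\bar\alpha>1$, so the full step is taken:

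$$x^1=(20,25,1)^T,\qquad s^1=(336,5,76)^T .$$

By symmetry the third iterate equals the starting point, and the gap is 6921 in every iteration. With the same data and parameters, the square-root direction converges by Theorem 6.

## VII. CONCLUSION

For feasible large-update IPMs on monotone LCPs with convergent update parameters, the finite barrier of the square-root direction is what makes safeguards unnecessary. Its right-hand side is bounded at the boundary, so the gap cannot overshoot. It is also nonzero there, so small components recover. Larger exponents lose the first property and smaller exponents lose the second.

Two questions remain open. The constant in Theorem 6 comes from a compactness argument, and we have not determined how it grows with $n$. For $1/6\le a<1/2$, our counterexample uses a nonconstant convergent sequence $\theta_k$, and the case of constant $\theta$ is not settled.
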